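# The Price of Known Motion: Minimax Noise Amplification in Multi-Shot 3D MRI with Straight Readouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Head rotations during a 3D MRI scan displace the acquired k-space lines, so image quality suffers even when the motion is known. In the inter-shot simulations of MotionTTT (Klug et al., 2024), this is nearly all of the loss from motion that remains. We study how far any mask, sampling order and reconstruction can reduce it. Our model has one coil, bounded noise, and no image prior beyond support and resolution. The scan consists of $b$ shots of straight readouts, fixed in advance, and each shot is rotated by an angle of at most $\theta\le 1/2$. The normalized scan time is $\lambda\ge1$.

We prove that the minimax noise amplification is at least $\frac14e^{cE}$. Under worst-case rotations, $E=\theta\sqrt{b/\lambda}$ for Cartesian readouts and $E=\theta\sqrt b/\lambda$ for arbitrary straight readouts. Under independent uniform rotations, the bound holds with high probability with both exponents capped at $\sqrt{(\log b)/\lambda}$. If $\lambda$ exceeds a numerical constant and the k-space radius is at least $b$, we construct trajectories with amplification at most $C\exp(CE\sqrt{\log(2+E)})$. In that regime, the two results determine the scan time needed for bounded amplification up to constant factors.

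## 1 Introduction

Magnetic resonance imaging (MRI) measures the Fourier transform of a volume line by line, in batches called shots. A 3D scan lasts minutes, and the head often moves between shots. A translation multiplies the data by a phase, which can be removed once it is known. A rotation moves the lines themselves and leaves parts of k-space unmeasured.

Klug et al. [Klu+24] proposed MotionTTT, which estimates rigid motion by minimizing a data-consistency loss through a network trained on motion-free images. In their inter-shot simulations, reconstructions from the estimated motion are about as good as those from the true motion. Yet both deteriorate as the motion grows. The authors attribute this to gaps in k-space and name the reconstruction step as a place for improvement. Their theorem does not cover the effect, because it concerns one-dimensional shifts, which cost nothing once they are known.

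We ask how much improvement is possible. We give the reconstruction the true motion, which removes all estimation error, and optimize over the mask, the sampling order, the readout directions and the reconstruction method. In the single-coil, bounded-noise model of Section 3, we obtain three results.

- **A lower bound for every trajectory of straight readouts.** At a scan time of Nyquist order, worst-case rotations amplify noise by $\exp(\Omega(\theta\sqrt b))$. Independent uniform rotations amplify it by $\exp(\Omega(\min\{\theta\sqrt b,\sqrt{\log b}\}))$ with high probability. The Cartesian bounds extend to undersampled scans and to any number of band-limited coils.
- **Trajectories that nearly attain the bound.** Above a constant oversampling, and for k-space radius at least $b$, our construction matches the exponent up to the square root of its logarithm. Bounded amplification under worst-case rotations then costs a factor of order $1+b\theta^2$ in scan time with Cartesian readouts, and $1+\theta\sqrt b$ with arbitrary straight readouts.
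- **Instability of the random sampling order.** Fix the grid spacing and a motion in which no orientation is held for more than half of the shots. The amplification of the random order diverges as the resolution grows, whereas the bound for our trajectories does not depend on the resolution.

## 2 Related work

Gaps caused by rotation are a familiar problem; see the review [ZMH15]. Cordero-Grande et al. [Cor+20] design distributed sampling orders for motion estimation and measure, in simulation, the noise amplification that remains under known motion. Polak et al. [Pol+22] observe that distributed orders can make reconstruction less robust, and instead add a few central samples to a sequential order. Spherical shell trajectories avoid rotation gaps by using curved readouts [Shu+06]. Another approach is to strengthen the image prior, for example with a diffusion model [Ort+26].

The closest lower bound is due to Roberts et al. [Rob+26]. They apply the van Trees inequality to a given acquisition, motion and prior, and evaluate the result numerically. Their bound concerns the average error of one scan. Ours concerns the minimax error, holds for all trajectories in a class, and has an explicit rate with a nearly matching construction. We are not aware of earlier bounds of this kind.

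Without motion, the problem belongs to sampling theory. Landau [Lan67] gives necessary densities. Work on mobile sampling treats samples on curves and surfaces, relates stability to gap size [Grö+15], and derives sufficient conditions from Remez-type inequalities [JM22]. There the sampling set is fixed, while here its $b$ pieces are rotated after it has been chosen.

Our proofs borrow two ideas. The lower bound uses a low-degree polynomial that vanishes on a set of lines, as in the polynomial method [Dvi09; GK10]. The construction uses the cell count behind Yomdin's discrete Remez inequality [Yom11].

## 3 Problem statement: 3D MRI under known motion

A volume is a complex function $x\in L^2(\mathbb R^3)$ supported in the unit ball. Its k-space is
$$F(\xi)=\int x(u)e^{-i\langle u,\xi\rangle}\,du,$$
and $\mathcal B$ is the set of all such $F$. The target resolution is given by the closed ball $B_K$ of radius $K$ around the origin. A scan with $n$ voxels across the field of view has $K=\pi n/2$. Throughout, $c$ and $C$ are positive numerical constants that may change from line to line.

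**Trajectories.** A *straight trajectory* consists of $b\ge2$ shots $\mathcal T_1,\dots,\mathcal T_b$, each a set of at most $k$ lines in $\mathbb R^3$. It is *Cartesian* if all lines are parallel to $e_3$. The normalized scan time is
$$\lambda=bk/K^2 .$$
A square grid at the Nyquist spacing has $\lambda\approx1/\pi$.

**Motion.** Let $0<\theta\le1/2$, and let $\mathcal R_\theta$ be the set of rotations by an angle of at most $\theta$. Shot $\ell$ is rotated by $R_\ell\in\mathcal R_\theta$. After removing the phases caused by translations, we observe $F$ on
$$\Sigma=\bigcup_{\ell=1}^b\ \bigcup_{L\in\mathcal T_\ell}R_\ell L .$$
Under *worst-case motion*, the rotations are arbitrary. Under *random motion*, they are independent and uniform on $\mathcal R_\theta$ with respect to Haar measure. The trajectory is chosen first, and the reconstruction knows the rotations.

**Noise amplification.** Define
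$$\kappa(\Sigma)=\sup\big\{\|F\|_\infty:\ F\in\mathcal B,\ |F|\le1\text{ on }\Sigma\text{ and outside }B_K\big\}\ \ge 1. \tag{1}$$
Suppose that every sample has an error of at most $\varepsilon$, and that the true k-space is at most $\varepsilon$ in modulus outside $B_K$. Then the minimax error for estimating $F$ in the supremum norm lies between $\kappa\varepsilon$ and $2\kappa\varepsilon$. Indeed, for $F$ as in (1), both $\varepsilon F$ and $-\varepsilon F$ are consistent with zero data. Conversely, two functions consistent with the same data differ by at most $2\varepsilon$ on $\Sigma$ and outside $B_K$.

## 4 Layered trajectories

We build a trajectory from several sparse *layers*, each of which covers k-space despite the motion. The line patterns of the layers are chosen so that no motion can align them badly.

**Step 1: Patterns.** Given a period $h$ and finite sets $X_1,\dots,X_q\subset[0,1]^2$, a *bundle of type $i$* is the image, under a rigid motion, of the family of lines parallel to $e_3$ through the points $h(X_i+\mathbb Z^2)$. Type $i$ is *present at $\xi$* if, for some bundle of type $i$, all of its lines within distance $2h$ of $\xi$ belong to $\Sigma$.

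**Lemma 1.** *For every integer $q\ge1$ there are a period $h\le Cq$ and sets $X_1,\dots,X_q$, each with at most $Ch^2/q$ points, with the following property. If at least $q/2$ types are present at every point of $B_K$, then*
$$\kappa(\Sigma)\le\exp\big(C\sqrt{q\log(2q)}\big).$$
*All sets $h(X_i+\mathbb Z^2)$ lie on one square grid whose spacing is a numerical constant.*

**Step 2: Regions.** A *beam* is an infinite prism with a rectangular cross-section. A *region* is a finite union of beams, and its *cost* is the sum of their cross-sectional areas. A family of regions is *robust* if, for each $\xi\in B_K$, one region contains the whole cap $\{R^{-1}\xi:R\in\mathcal R_\theta\}$.

**Lemma 2.** *For every integer $n\ge1$ there is a robust family of at most $n$ regions, with all rectangle sides at least $K/n$, such that:*

*(a) If $n\theta^2\le1$, each region is one beam parallel to $e_3$ of cost at most $CK^2/n$.*

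*(b) If $n\theta^2\ge1$, each region has cost at most $CK^2\theta/\sqrt n$.*

Part (a) uses overlapping tiles. Part (b) uses beams that are nearly tangent to spheres around the origin, which saves lines because rotations preserve these spheres.

**Step 3: Shots.** A *layer of type $i$* uses one shot per region. For each beam of the region, we align a bundle of type $i$ with the axes of the beam, and put all of its lines within distance $2h$ of the beam into the shot. For beams parallel to $e_3$ we use the unmoved bundle.

## 5 Theory for imaging under known motion

The amplification is governed by the following exponent $E$.

| Trajectory | Worst-case motion | Random motion |
|---|---|---|
| Cartesian | $\theta\sqrt{b/\lambda}$ | $\min\{\theta\sqrt{b/\lambda},\ \sqrt{(\log b)/\lambda}\}$ |
| Straight | $\theta\sqrt b/\lambda$ | $\min\{\theta\sqrt b/\lambda,\ \sqrt{(\log b)/\lambda}\}$ |

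**Theorem 1.** *Consider any of the four cases, and in the two straight cases assume $\lambda\ge1$. Every trajectory of the given class satisfies*
$$\kappa(\Sigma)\ge\tfrac14e^{cE}.$$
*Under worst-case motion this holds for some choice of rotations. Under random motion it holds with probability at least $1-1/(4\sqrt b)$. In the Cartesian cases, $\Sigma$ moreover misses a ball of radius $cE$ contained in $B_K$.*

Appendix A.3 extends the theorem to least squares with arbitrary density compensation, and extends the Cartesian cases to multiple coils. The worst-case bounds also apply to scans with at most $N_e$ motion events, where $1\le N_e<b$, with $b$ replaced by $N_e+1$. To see this, merge consecutive shots into $N_e+1$ groups, which at most doubles $\lambda$.

**Theorem 2.** *There is a numerical constant $\lambda_0$ such that the following holds if $\lambda\ge\lambda_0$ and $K\ge b$. In each of the four cases, some trajectory of the given class, with at most $k/2$ lines per shot, satisfies*
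$$\kappa(\Sigma)\le C\exp\big(CE\sqrt{\log(2+E)}\big).$$
*Under worst-case motion this holds for all choices of rotations. Under random motion it holds with probability at least $1-1/(4\sqrt b)$.*

Adding lines cannot increase $\kappa$. The unused half of each shot is therefore available for the low-frequency lines that [Klu+24] found necessary for estimating motion.

Under the assumptions of Theorem 2, the amplification can be kept bounded if and only if $E$ is bounded. The required scan time $\lambda$ thus has the following order, with no logarithmic gap.

| Trajectory | Worst-case motion | Random motion |
|---|---|---|
| Cartesian | $1+b\theta^2$ | $1+\min\{b\theta^2,\log b\}$ |
| Straight | $1+\theta\sqrt b$ | $1+\min\{\theta\sqrt b,\log b\}$ |

For straight readouts, empty gaps do not explain Theorem 1. Let $\lambda\ge1$, let $E=\theta\sqrt b/\lambda\ge1$, and let $K$ be large. Fill the regions of Lemma 2(b), for $n=b$, with square grids of spacing $C\sqrt E$. This takes at most $k$ lines per shot, and every gap has radius $O(\sqrt E)$ under every motion. Nevertheless, some motion gives amplification $\frac14e^{cE}$. The obstruction is a ball of radius $cE$ that is crossed by too few lines.

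Finally, we consider the random order, which [Klu+24] use for their intra-shot and real-motion experiments.

**Theorem 3.** *Fix $b$, a spacing $\Delta>0$, and rotations $R_1,\dots,R_b$ such that no rotation occurs more than $b/2$ times. For each $K$, take any finite set of at least $K$ lines parallel to $e_3$ through points of $\Delta\mathbb Z^2$. Order them uniformly at random and cut the sequence into $b$ shots whose sizes differ by at most one. With probability tending to one as $K\to\infty$,*
$$\kappa(\Sigma)\ge\tfrac14\exp\big(c\Delta\sqrt{\log K}\big).$$

The rotations here can be arbitrarily small and the grid arbitrarily fine. For a fine, fully sampled grid, Theorem 2 gives a bound independent of $K$ at the same scan time.

## 6 Limitations and future work

Our bounds are minimax over volumes. They do not bound the average PSNR of a learned prior on brain images, since a prior may predict what the data do not determine.

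The constants are not optimized. In particular, $\lambda_0$ is very large, so Theorem 2 is a scaling result and does not cover the undersampled scans of [Klu+24]. When $E$ is unbounded, a factor $\sqrt{\log E}$ separates our two exponents. We also ignore gradient and contrast constraints, which can only make the construction harder to realize. Curved readouts and prospective correction lie outside the model and may avoid the lower bound.

## References

[BG73] Yu. Brudnyi and M. Ganzburg. "On an extremal problem for polynomials in $n$ variables". *Mathematics of the USSR-Izvestiya*, 1973.

[Cor+20] L. Cordero-Grande, G. Ferrazzi, R. Teixeira, J. O'Muircheartaigh, A. Price, and J. Hajnal. "Motion corrected MRI with DISORDER". *Magnetic Resonance in Medicine*, 2020. arXiv:1910.00540.

[Dvi09] Z. Dvir. "On the size of Kakeya sets in finite fields". *Journal of the AMS*, 2009.

[GK10] L. Guth and N. Katz. "Algebraic methods in discrete analogs of the Kakeya problem". *Advances in Mathematics*, 2010.

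[Grö+15] K. Gröchenig, J. L. Romero, J. Unnikrishnan, and M. Vetterli. "On minimal trajectories for mobile sampling of bandlimited fields". *Applied and Computational Harmonic Analysis*, 2015.

[JM22] B. Jaye and M. Mitkovski. "A sufficient condition for mobile sampling in terms of surface density". *Applied and Computational Harmonic Analysis*, 2022.

[Klu+24] T. Klug, K. Wang, S. Ruschke, and R. Heckel. "MotionTTT: 2D test-time-training motion estimation for 3D motion corrected MRI". arXiv:2409.09370, 2024.

[Lan67] H. J. Landau. "Necessary density conditions for sampling and interpolation of certain entire functions". *Acta Mathematica*, 1967.

[Mil64] J. Milnor. "On the Betti numbers of real varieties". *Proceedings of the AMS*, 1964.

[Ort+26] A. Ortiz-Gonzalez, E. Kobler, L. Schletter, and A. Effland. "MotionDPS: Motion-compensated 3D brain MRI reconstruction". arXiv:2605.22121, 2026.

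[Pol+22] D. Polak et al. "Linear+: An optimized sequence reordering for robust scout accelerated retrospective motion estimation and correction". *Proceedings of the ISMRM*, abstract 4398, 2022.

[Rob+26] A. G. Roberts, T. Hossain, M. Olchanyi, and J. E. Iglesias. "A Fisher information bound for retrospective motion correction and reconstruction in MRI". arXiv:2612.29145, 2026.

[Shu+06] Y. Shu, A. Elliott, S. Riederer, and M. Bernstein. "Motion correction properties of the shells k-space trajectory". *Magnetic Resonance Imaging*, 2006.

[Yom11] Y. Yomdin. "Remez-type inequality for discrete sets". *Israel Journal of Mathematics*, 2011.

[ZMH15] M. Zaitsev, J. Maclaren, and M. Herbst. "Motion artifacts in MRI: A complex problem with many partial solutions". *Journal of Magnetic Resonance Imaging*, 2015.

## A Proof of Theorem 1

We find a ball that few lines cross, and then apply the following lemma.

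**Lemma 3.** *If a ball of radius $\rho$ contained in $B_K$ meets at most $\rho^2/1536$ lines of $\Sigma$, then $\kappa(\Sigma)\ge\frac14\,2^{\rho/16}$.*

Draw the rotations from the random model. For worst-case motion, it suffices to succeed with positive probability. Set
$$\rho=c_0E,\qquad a=k\rho^2/K^2=\lambda\rho^2/b,$$
where $c_0\le1$ is a small constant on which the constants $C$ below do not depend. In all four cases $E\le\theta\sqrt{b/\lambda}=\theta K/\sqrt k$, so $\rho\le K/2$.

Let $\nu$ be the uniform probability measure on
$$\Omega=\{\xi:\ K/4\le|\xi|\le K/2,\ \angle(\xi,e_3)\le1/2\}.$$
Balls of radius $\rho$ centered in $\Omega$ lie in $B_K$. Let $N_\ell(\xi)$ be the number of lines of $R_\ell\mathcal T_\ell$ within distance $\rho$ of $\xi$, and let $p_\ell(\xi)=\mathbb EN_\ell(\xi)$. A tube of radius $\rho$ has volume at most $2\pi\rho^2K$ inside $B_K$. Hence, for every rotation,
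$$\int N_\ell\,d\nu\le Ca. \tag{2}$$
In Section A.1 we show that
$$p_\ell\le Ca/\theta^2\quad\nu\text{-almost everywhere, for Cartesian shots,} \tag{3}$$
$$\int p_\ell\,\mathbf 1\{p_\ell\ge\tfrac12\}\,d\nu\le Ca^2/\theta^2\quad\text{for all shots.} \tag{4}$$

Call $\xi$ *light* if $N_\ell(\xi)\le2p_\ell(\xi)$ for all $\ell$. Since $N_\ell$ is an integer, the number of lines within distance $\rho$ of a light point is at most
$$M(\xi)=2\sum_\ell p_\ell(\xi)\,\mathbf 1\{p_\ell(\xi)\ge\tfrac12\}.$$
In the Cartesian cases $a/\theta^2\le c_0^2$, so (3) gives $M=0$ almost everywhere when $c_0$ is small. In the straight cases, (4) gives
$$\int M\,d\nu\le \frac{Cba^2}{\theta^2}=\frac{C\lambda^2\rho^4}{b\theta^2}\le Cc_0^2\rho^2 .$$
By Markov's inequality and (2), there is a deterministic set $\Omega'\subset\Omega$ with $\nu(\Omega')\ge1/2$ on which
$$M\le4\int M\,d\nu\le\rho^2/1536\qquad\text{and}\qquad\sum_\ell p_\ell\le\Lambda:=Cba .$$
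In the Cartesian cases, $M=0$ on $\Omega'$. By Lemma 3, the theorem follows once $\Omega'$ contains a light point.

**Worst-case motion.** Let $Z_\ell(\xi)=\mathbf 1\{N_\ell(\xi)>2p_\ell(\xi)\}$ and $s_\ell(\xi)=\mathbb EZ_\ell(\xi)$. Markov's inequality gives $s_\ell\le1/2$. Any fixed point of $\Omega'$ is therefore light with probability at least $2^{-b}>0$.

**Random motion.** Let $\nu'\le2\nu$ be the uniform probability measure on $\Omega'$, and define
$$W=\int\prod_{\ell=1}^b\frac{1-Z_\ell(\xi)}{1-s_\ell(\xi)}\,d\nu'(\xi).$$
Then $\mathbb EW=1$, and $W>0$ implies that $\Omega'$ contains a light point. For two points $\xi,\xi'$,
$$\frac{\mathbb E[(1-Z_\ell(\xi))(1-Z_\ell(\xi'))]}{(1-s_\ell(\xi))(1-s_\ell(\xi'))}
=1+\frac{\operatorname{Cov}(Z_\ell(\xi),Z_\ell(\xi'))}{(1-s_\ell(\xi))(1-s_\ell(\xi'))}
\le1+4\,\mathbb E[Z_\ell(\xi)Z_\ell(\xi')].$$
Put $S(\xi,\xi')=\sum_\ell\mathbb E[Z_\ell(\xi)Z_\ell(\xi')]$. Since $Z_\ell\le N_\ell$, we have $S\le\Lambda$ on $\Omega'\times\Omega'$. By (2),
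$$\iint S\,d\nu'd\nu'=\sum_\ell\mathbb E\Big(\int Z_\ell\,d\nu'\Big)^2\le Cba^2\le C\Lambda^2/b .$$
Independence of the shots and the inequality $e^{4S}\le1+4Se^{4\Lambda}$ now give
$$\mathbb P(W=0)\le\operatorname{Var}W\le\iint(e^{4S}-1)\,d\nu'd\nu'\le C\Lambda^2e^{4\Lambda}/b .$$
Under random motion, $\Lambda=C\lambda\rho^2\le Cc_0^2\log b$. For small $c_0$, the right-hand side is thus at most $1/(4\sqrt b)$ for all $b\ge2$. This proves the theorem, given (3), (4) and Lemma 3. ∎

### A.1 Counting lines near a point, proof of inequalities (3) and (4)

Let $\sigma_r$ be the uniform probability measure on the sphere of radius $r$, and let $R$ be uniform on $\mathcal R_\theta$. For $\eta\ne0$ and every Borel set $A$,
$$\mathbb P(R\eta\in A)\le C\sigma_{|\eta|}(A)/\theta^2. \tag{5}$$
To see this, first let $R$ be Haar distributed on all rotations. Then $R\eta$ has law $\sigma_{|\eta|}$. Given $R\eta$, the rotation is uniform on a coset of the circle of rotations about $\eta$. Two elements of this coset that lie in $\mathcal R_\theta$ differ by an angle of at most $2\theta$, so $\mathcal R_\theta$ has conditional probability at most $2\theta/\pi$. Dividing by the Haar measure of $\mathcal R_\theta$, which is $(\theta-\sin\theta)/\pi\ge c\theta^3$, gives (5).

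Now let $A\subset\Omega$ with $\nu(A)>0$, and put $g(r)=\min\{1,C\sigma_r(A)/\theta^2\}$. This function vanishes outside $[K/4,K/2]$. Polar coordinates give $\int g(r)\,dr\le CK\nu(A)/\theta^2$.

By Fubini's theorem, $\int_Ap_\ell\,d\xi$ is the sum of the integrals of $\mathbb P(R\eta\in A)$ over the tubes of radius $\rho$ around the lines of $\mathcal T_\ell$. Each tube is a union of parallel lines, so
$$\int_Ap_\ell\,d\nu\le\frac{Ca}{K}\,\sup_L\int_L\mathbb P(R\eta\in A)\,d\eta, \tag{6}$$
where $L$ ranges over lines parallel to a line of the shot.

Parametrize $L$ by the signed arc length $t$ from its point closest to the origin, and write $r=|\eta|$. Then $r\,dr=t\,dt$. For every $t_0>0$, inequality (5) gives
$$\int_{|t|\ge t_0}\mathbb P(R\eta\in A)\,dt\le\frac K{t_0}\int g(r)\,dr\le\frac{CK^2\nu(A)}{\theta^2t_0}. \tag{7}$$

**Cartesian shots.** If $R\eta\in\Omega$, then $|\eta|\ge K/4$ and $\angle(\eta,e_3)\le1$, so $|t|=\eta_3\ge K/8$. Taking $t_0=K/8$ in (6) and (7) gives $\int_Ap_\ell\,d\nu\le Ca\,\nu(A)/\theta^2$ for every $A$. This is (3).

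**Arbitrary shots.** The segment $|t|<t_0$ contributes at most $2t_0$ to the line integral. Taking $t_0=K\sqrt{\nu(A)}/\theta$ gives
$$\int_Ap_\ell\,d\nu\le Ca\sqrt{\nu(A)}/\theta .$$
Apply this to $A=\{\xi\in\Omega:p_\ell(\xi)\ge1/2\}$, and call the left-hand side $J$. Since $\nu(A)\le2J$, we obtain $J\le Ca\sqrt{2J}/\theta$. This is (4). ∎

### A.2 Hiding a volume between few lines, proof of Lemma 3

If $\rho<32$, the claim follows from $\kappa\ge1$. Otherwise let $D=\lfloor\rho/16\rfloor\ge2$. The class $\mathcal B$ is invariant under translations, so we use coordinates centered at the ball.

Real polynomials of degree at most $D$ in three variables form a space of dimension $(D+1)(D+2)(D+3)/6$. Vanishing on a line imposes $D+1$ linear conditions. Since $\rho^2/1536<(D+2)(D+3)/6$, some nonzero such polynomial $P$ vanishes on all lines of $\Sigma$ that meet the ball.

Normalize $P$ so that $\max_{|\xi|\le2D}|P(\xi)|=1$. A polynomial of degree at most $D$ that is bounded by one on $[-1,1]$ is bounded by $(2|t|)^D$ for $|t|\ge1$, by Chebyshev's growth bound. Restricting $P$ to lines through the origin gives $|P(\xi)|\le(|\xi|/D)^D$ for $|\xi|\ge2D$. Define
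$$F(\xi)=2^DP(\xi)\left(\frac{\sin(|\xi|/(2D))}{|\xi|/(2D)}\right)^{2D}.$$
Because $\sin^2(1)\ge1/2$, we have $\|F\|_\infty\ge1$. Moreover,
$$|F(\xi)|\le(8D/|\xi|)^D\le2^{-D}(\rho/|\xi|)^D\qquad\text{for }|\xi|\ge\rho. \tag{8}$$

The last factor in the definition of $F$ is the Fourier transform of the $2D$-fold convolution of $\sigma_{1/(2D)}$, which is supported in the unit ball. Multiplication by $P$ corresponds to differentiation and does not enlarge the support. By (8), $F$ is square integrable, so $F\in\mathcal B$.

The function $F$ vanishes on the lines that meet the ball and is at most $2^{-D}$ in modulus outside the ball. Hence $\kappa\ge2^D\ge\frac14 2^{\rho/16}$. ∎

### A.3 Comment on least squares and multiple coils

**Least squares.** Let $\mu$ be any positive measure on $\Sigma$, for example discrete samples with density compensation weights. Suppose it is scaled so that $\int|F|^2d\mu\le\|F\|_2^2$ on $\mathcal B$. Testing with modulated indicator functions of the unit ball shows that every unit cube has $\mu$-measure at most $C$.

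For $\rho\ge32$, the function from Section A.2 satisfies $\|F\|_2\ge c\|F\|_\infty\ge c$. Summing the square of (8) over unit cubes gives
$$\int|F|^2d\mu+\int_{\mathbb R^3\setminus B_K}|F|^2d\xi\le C\rho^34^{-D}\le Ce^{-cE}\|F\|_2^2 .$$
Thus the weighted least-squares problem is exponentially ill-conditioned for every choice of weights.

**Multiple coils.** Suppose that each sensitivity map is $S_j(u)=\int e^{i\langle u,\eta\rangle}d\mu_j(\eta)$, where $\mu_j$ is a complex measure of total variation at most one supported in $\{|\eta|\le w\}$. Coil $j$ then measures $\int F(\xi-\eta)\,d\mu_j(\eta)$ for $\xi\in\Sigma$.

In the Cartesian cases, $\Sigma$ misses a ball of radius $\rho=c_0E$. Applying Section A.2 to the concentric ball of radius $\rho-w$ makes the data of all coils small at once. The amplification is therefore at least $\frac14 2^{(\rho-w)/16}$, for any number of coils and any $\lambda>0$. This bound is trivial when $\rho-w<32$.

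## B Proof of Theorem 2

Set $q=\lceil\lambda_0E^2\rceil$, where $\lambda_0\ge1$ is a large constant on which the constants $C$ in the line counts below do not depend. Since $E^2\le b/\lambda$, we have $q\le b$. By Lemma 1, it suffices to make at least $q/2$ types present at every point of $B_K$.

We will use layers with $n\le b/q$. The sides $w_1,w_2$ of every beam then satisfy $w_1,w_2\ge K/n\ge q\ge h/C$. Step 3 takes at most
$$|X_i|\,(w_1/h+6)(w_2/h+6)\le Cw_1w_2/q$$
lines from this beam. Therefore
$$\text{a region of cost }V\text{ needs at most }CV/q\text{ lines.} \tag{9}$$
If $R_\ell^{-1}\xi$ lies in the region of shot $\ell$, then the type of that shot is present at $\xi$.

**Cartesian trajectories, worst-case motion.** Use one layer of each type, built from Lemma 2(a) with $n=\min\{\lfloor b/q\rfloor,\lfloor\theta^{-2}\rfloor\}$. This takes at most $b$ shots. By robustness, all types are present everywhere in $B_K$ under every motion. By (9), the number of lines per shot is at most
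$$\frac{CK^2}{qn}\le CK^2\max\Big\{\frac1b,\frac{\theta^2}q\Big\}\le\frac{Ck}{\lambda_0}.$$

**Straight trajectories, worst-case motion.** Use one layer of each type, now with $n=\lfloor b/q\rfloor$. If $n\theta^2\le1$, Lemma 2(a) gives at most $CK^2/b\le Ck/\lambda_0$ lines per shot. Otherwise, Lemma 2(b) and $q\ge\lambda_0b\theta^2/\lambda^2$ give at most
$$\frac{CK^2\theta}{q\sqrt n}\le\frac{CK^2\theta}{\sqrt{qb}}\le\frac{Ck}{\sqrt{\lambda_0}}.$$

**Random motion.** If $E$ equals the worst-case exponent, use the worst-case design. Do the same if $b<200$, since the worst-case exponent is then bounded by a constant. We may thus assume that $E^2=(\log b)/\lambda$ and $b\ge200$.

Use $t=\lceil2+20(\log b)/q\rceil$ layers of each type. Since $q\le1+\log b$, we have $qt\le3+23\log b\le b$. Build each layer from the enlarged tiles of Section B.2(a), with $n=\lfloor b/(qt)\rfloor$. This trajectory is Cartesian, and we do not need the tiles to be robust. By (9) and $t\le3+20\lambda/\lambda_0$, the number of lines per shot is at most
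$$CtK^2/b=Ctk/\lambda\le Ck/\lambda_0 .$$

Take a $(K/\sqrt b)$-net of $B_K$ with at most $27b^{3/2}$ points. Say that shot $\ell$ *catches* a net point $\zeta$ if $R_\ell^{-1}\zeta$ lies in the prism over its tile, before enlargement. The enlargement then makes the type of the shot present at every point within distance $K/\sqrt b$ of $\zeta$.

The prisms cover $B_K$ and the rotations are identically distributed. Hence, for fixed $\zeta$, the catching probabilities within one layer sum to at least one. By independence, a layer misses $\zeta$ with probability at most $e^{-1}$, and all layers of one type miss it with probability at most $e^{-t}$. More than $q/2$ types miss $\zeta$ with probability at most $2^qe^{-tq/2}\le b^{-10}$. A union bound over the net gives a failure probability below $1/(4\sqrt b)$.

In each case, a large enough $\lambda_0$ makes the number of lines per shot at most $k/2$. This proves the theorem, given Lemmas 1 and 2. ∎

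### B.1 Patterns that cannot be aligned, proof of Lemma 1

Let $\delta=e^{-13}/900$, and fix an integer $C_1$ with $16e^{-C_1}+32/C_1+8/C_1^2\le\delta$. Set
$$m=\lceil C_2\log(2q)\rceil,\qquad D=\lfloor\sqrt{qm}/C_1\rfloor,\qquad G=C_1D,\qquad h=De^{-C_1}/30 .$$
For a large enough constant $C_2$, we have $D\ge1$, $m\ge6\log(3G)$ and $G^2\le qm\le4G^2$. In particular, $m\le Ch^2/q$ and $h\le Cq$. Divide $Q=[-3,3]^2$ into $G^2$ equal closed square cells.

**A polynomial is small on few cells.** Let $P$ be a real polynomial of degree at most $D$ with $\max_Q|P|=1$. We claim that
$$\{z\in Q:|P(z)|\le e^{-C_1D}\}\text{ meets at most }\delta G^2\text{ cells.} \tag{10}$$
We use two classical facts:

- For measurable $V\subset Q$ of positive area, $\max_Q|P|\le(8|Q|/|V|)^D\sup_V|P|$ [BG73].
- The zero set in $\mathbb R^2$ of a real polynomial of degree at most $d$ has at most $d(2d-1)$ connected components [Mil64].

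Choose $\tau\in[e^{-C_1D},2e^{-C_1D}]$ such that the curve $\{P^2=\tau^2\}$ contains no grid line. Only finitely many values are excluded. By the first fact, at most $8\tau^{1/D}G^2\le16e^{-C_1}G^2$ cells lie inside $\{|P|\le\tau\}$.

Every other cell that meets $\{|P|\le\tau\}$ meets the curve. The curve has at most $2D$ points on each of the $2(G+1)$ grid lines, and each point lies in at most four cells. This accounts for at most $32DG$ cells. Any remaining cell that meets the curve contains a whole component in its interior, and there are at most $8D^2$ such cells. Adding the three counts proves (10).

**Choice of the patterns.** Call an affine map $T$ of the plane *admissible* if $T[0,1]^2\subset Q$ and its linear part has determinant at least one in modulus. Say that a set $X$ *fits* into $U$ if $TX\subset U$ for some admissible $T$.

Let $\tilde X_1,\dots,\tilde X_q$ be independent samples of $m$ uniform points in $[0,1]^2$. Obtain $X_i$ by rounding $\tilde X_i$ to the grid $(2G)^{-1}\mathbb Z^2$. The spacing $h/(2G)$ is a numerical constant, as claimed. Rounding changes each coordinate of the image under an admissible map by at most $6/G$.

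Divide $Q$ into $(3G)^2$ squares of side $2/G$. Classify admissible maps by the squares that contain $T(0,0)$, $T(1,0)$ and $T(0,1)$, and pick one representative per class. There are at most $(3G)^6$ representatives. On $[0,1]^2$, each map differs from its representative by at most $6/G$ in each coordinate.

Fix a union $U$ of at most $\delta G^2$ cells. Let $U^+$ be the union of the $5\times5$ blocks centered at these cells. Its area is at most $25\cdot36\,\delta=e^{-13}$. If $X_i$ fits into $U$, some representative maps $\tilde X_i$ into $U^+$. Admissible maps do not decrease area, so
$$\mathbb P(X_i\text{ fits into }U)\le(3G)^6e^{-13m}\le e^{-12m}.$$
The probability that at least $q/6$ patterns fit into a common such $U$ is therefore at most
$$2^{G^2}\,2^q\,e^{-2mq}<1 .$$
Fix patterns for which this does not happen. By (10), for every set $I$ of at least $q/6$ indices, all admissible maps $T_i$, and every real polynomial $P$ of degree at most $D$,
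$$\max_Q|P|\le e^{C_1D}\max_{i\in I}\ \max_{z\in T_iX_i}|P(z)|. \tag{11}$$

**From polynomials to volumes.** Let $F$ be as in (1), with $\|F\|_\infty>1$. Its maximum modulus is attained at some $\xi\in B_K$. After multiplying by a phase, we may assume that $F(\xi)=\|F\|_\infty$.

Choose one bundle for each type that is present at $\xi$. The unit direction of each bundle has a coordinate of modulus at least $1/\sqrt3$. For a set $I$ of at least $q/6$ types, this is the same coordinate $j$. Let $H$ be the plane through $\xi$ orthogonal to $e_j$, and identify it with $\mathbb R^2$ by $z\mapsto\xi+hz$.

For $i\in I$, consider a prism over one period square of the bundle that contains $\xi$. Its lines are within distance $\sqrt2h$ of $\xi$, so they belong to $\Sigma$. The prism cuts $H$ in a parallelogram that contains $\xi$, has area at least $h^2$, and has diameter at most $\sqrt6h<3h$. In the coordinate $z$, the set $\Sigma$ therefore contains $T_iX_i$ for an admissible map $T_i$.

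Let $P$ be the Taylor polynomial of degree $D$ of $z\mapsto\operatorname{Re}F(\xi+hz)$ at zero. Along any line, $F$ has exponential type at most one. By Bernstein's inequality, its derivatives of all orders along the line are bounded by $\|F\|_\infty$. Since $|hz|\le5h$ on $Q$, the Taylor remainder on $Q$ is at most
$$\|F\|_\infty\frac{(5h)^{D+1}}{(D+1)!}\le\|F\|_\infty\Big(\frac{5eh}{D}\Big)^{D+1}\le\tfrac12e^{-C_1D}\|F\|_\infty .$$
Inequality (11) gives
$$\|F\|_\infty=P(0)\le e^{C_1D}+\tfrac12\|F\|_\infty .$$
Thus $\kappa\le2e^{C_1D}\le\exp(C\sqrt{q\log(2q)})$. ∎

### B.2 Covering caps by beams, proof of Lemma 2

**(a) Tiles.** Cut $[-K,K]^2$ into $\lfloor\sqrt n\rfloor^2$ square tiles of side $w\in[2K/\sqrt n,4K/\sqrt n]$. Enlarge each tile to the concentric square of side $3w$, and take the beam over it. Its cost is at most $144K^2/n$. If $n\theta^2\le1$, a rotation in $\mathcal R_\theta$ moves each point of $B_K$ by at most $\theta K\le w$, so the family is robust.

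**(b) Tangent beams.** Rescale so that $K=1$, and set $\alpha=1/(\theta\sqrt n)\le1$. It suffices to find $Cn$ regions of cost $C\theta^2\alpha$, because we can merge them in groups of constant size.

We use the $\alpha\times\alpha\times\alpha^2$ plates familiar from Fourier restriction theory. For a unit vector $u$, fix a unit vector $u'\perp u$, and define the beam
$$Y(r_0,u)=\{\eta:\ |\langle\eta,u\rangle-r_0|\le2\alpha^2,\ |\langle\eta,u'\rangle|\le\alpha\}.$$
Its cost is $8\alpha^3$. For unit vectors $\omega$, we have $\langle\omega,u\rangle=1-|\omega-u|^2/2$. Hence the beam contains $r\omega$ whenever $0\le r\le1$, $|r-r_0|\le\alpha^2$ and $|\omega-u|\le\alpha$. Let $r_0$ range over an $\alpha^2$-net of $[0,1]$ of size at most $C/\alpha^2$.

*Case $\alpha\le\theta$.* Let $\omega_0$ range over a $\theta$-net of the unit sphere of size at most $C/\theta^2$. There are at most $C/(\alpha^2\theta^2)=Cn$ pairs $(r_0,\omega_0)$. The cap of any point of the unit ball lies in one of the sets
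$$\{r\omega:\ 0\le r\le1,\ |r-r_0|\le\alpha^2,\ |\omega-\omega_0|\le2\theta\}.$$
Cover this set by the beams $Y(r_0,u)$, where $u$ ranges over an $\alpha$-net of $\{\omega:|\omega-\omega_0|\le2\theta\}$ of size at most $C\theta^2/\alpha^2$. Their union is a region of cost at most $C\theta^2\alpha$. The sides $4\alpha^2$ and $2\alpha$ are at least $1/n$.

*Case $\alpha>\theta$.* Let $u$ range over an $\alpha$-net of the unit sphere of size at most $C/\alpha^2$. Cover the cross-section of each beam $Y(r_0,u)$ by at most $C\alpha^2/\theta^2$ rectangles, with side $\alpha\theta$ along $u$ and side $\theta$ along $u'$. This gives at most $C/(\alpha^2\theta^2)=Cn$ thin beams.

Every point $r\omega$ of the unit ball lies in a thin beam whose vector $u$ satisfies $|\omega-u|\le\alpha$. A point $r\omega'$ of its cap has $|\omega'-\omega|\le\theta$. Its coordinate along $u'$ therefore differs by at most $\theta$, and its coordinate along $u$ differs by at most
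$$\tfrac12\big||\omega'-u|^2-|\omega-u|^2\big|\le\tfrac12\theta(2\alpha+\theta)\le2\alpha\theta .$$
Enlarging each rectangle concentrically to sides $5\alpha\theta$ and $3\theta$ thus gives a robust family. Each region has cost $15\theta^2\alpha$, and both sides are at least $1/\sqrt n$. ∎

## C Proof of Theorem 3

We show that, with probability tending to one, $\Sigma$ misses a ball of radius $\rho=\Delta\sqrt{\log K}/5$ contained in $B_K$. Lemma 3 then gives the theorem.

**Candidate balls.** Let $R^{(1)},R^{(2)},\dots$ be the distinct rotations, and let $f_j\le1/2$ be the fraction of shots with rotation $R^{(j)}$. Let $\Pi$ be the projection onto the first two coordinates. A rotation matrix is determined by its first two rows, so the linear maps $\Pi(R^{(j)})^{-1}$ are distinct and nonzero. We can thus pick a unit vector $v$ for which the points $v_j=\Pi(R^{(j)})^{-1}v$ are distinct and nonzero.

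Choose $\gamma\in(0,1/4)$ such that $|v_j|\ge\gamma$, and such that $|tv_j-t'v_{j'}|\ge\gamma$ for all $j\ne j'$ and $t,t'\in[1/2,1/2+\gamma]$. Let $t$ range over at least $\gamma^2K/(3\rho)$ points of this interval, spaced $3\rho/(\gamma K)$ apart. For large $K$, the discs $D_{t,j}$ with centers $tKv_j$ and radius $\rho$ are pairwise disjoint, and the balls with centers $tKv$ and radius $\rho$ lie in $B_K$.

Let $A_t$ be the event that, for every $j$, no line through $D_{t,j}$ belongs to a shot with rotation $R^{(j)}$. On $A_t$, the set $\Sigma$ misses the ball centered at $tKv$.

**Probability of a gap.** For large $K$, each disc contains at most $s=9\rho^2/\Delta^2$ grid points. Suppose first that the lines are assigned to shots independently and uniformly. Then the events $A_t$ are independent. Since $1-f\ge4^{-f}$ on $[0,1/2]$, their probabilities satisfy
$$\pi_t\ge\prod_j(1-f_j)^s\ge4^{-s}\ge K^{-1/2}.$$
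Hence $\sum_t\pi_t\to\infty$.

Now consider the random order of $N\ge K$ lines. Any prescribed assignment of $r$ given lines to shots has probability $b^{-r}(1+O(br^2/N))$ when $br^2=o(N)$. Each event $A_t$, and each intersection of two such events, depends on $O(\log K)$ lines. Uniformly in $t\ne t'$, we therefore have
$$\mathbb P(A_t)=(1+o(1))\pi_t,\qquad\mathbb P(A_t\cap A_{t'})=(1+o(1))\pi_t\pi_{t'}.$$
By Chebyshev's inequality, some event $A_t$ occurs with probability tending to one. ∎
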